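# Stable Models without Skolemization: A Decidable Core-Based Semantics for Guarded Existential Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Core-stable sets were introduced to interpret nonmonotonic negation in existential rules without skolemizing them. We first show that reasoning with these sets is undecidable for one fixed set of linear rules. We then extend the Gelfond–Lifschitz reduct to existential rules by evaluating negation along a homomorphism. The resulting semantics is invariant under intuitionistic equivalence, gives classical entailment on rules without negation, and gives the usual stable models on function-free programs. We prove that it is decidable for frontier-guarded rules with guarded negation, with no assumption on chase termination. For these rules, its canonical models, called stable cores, form a class of bounded treewidth that is effectively definable in monadic second-order logic. It follows that queries with negation and inequalities are decidable over the possibly infinite core of a satisfiable DL-Lite$_R$ or normalized $\mathcal{ELHI}$ knowledge base.

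## Introduction

Existential rules can state that an individual exists without naming it, which has made them a standard language for querying data through ontologies. Two restrictions are commonly used to make entailment decidable. One requires the chase to terminate. The other requires the rules to be *guarded*, or more generally *frontier-guarded*, so that the chase is tree-like even when it is infinite (Calì, Gottlob, and Kifer 2013; Baget et al. 2011).

Adding negation under stable model semantics raises a difficulty. A default may apply to an unnamed individual that is logically redundant. If the rules are skolemized, reasoning with guarded rules remains decidable (Gottlob et al. 2021), but equivalent knowledge bases may give different answers. The first-order stable models of Ferraris, Lee, and Lifschitz (2011) avoid this dependence on syntax, but make reasoning with guarded rules undecidable (Alviano, Morak, and Pieris 2017). Baget, Garreau, Mugnier, and Rocher (2014) proposed a third approach, in which the core chase removes redundant individuals. They left the logical foundations of the resulting *core-stable sets* open.

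This paper addresses two questions. Is reasoning with core-stable sets decidable for guarded rules? If not, can a stable model semantics be independent of syntax, select the core in the absence of negation, and still be decidable for guarded rules?

*1. Undecidability of core-stable reasoning.* The first answer is negative. Whether an atom belongs to some core-stable set is undecidable for a fixed set of linear rules of arity at most two, even if only finite core-stable sets are considered (Theorem 1).

*2. Extending the reduct.* We let a model of the reduct be any atomset that *maps* to the candidate model, where the usual definition takes a subset of it. This yields a new entailment relation and a class of canonical models, the *stable cores*. Both are invariant under intuitionistic equivalence, and they agree with the standard notions when either negation or existential variables are absent (Theorems 2 and 4). Stable cores determine entailment when the skolem chase of the positive part is finite, and for rules shaped like Horn description logic axioms (Theorem 3). We also relate them to first-order stable models and to core-stable sets, and we characterize the finite ones by four postulates.

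*3. Deciding stable entailment.* Our main result is that this semantics is decidable for frontier-guarded rules with guarded negation (Theorem 6). For these rules one can even decide whether some stable core satisfies a given monadic second-order sentence. No stratification or acyclicity is required.

## Preliminaries

### Atomsets

Terms are constants or variables. An *atomset* is a countable set of atoms. Facts, queries and the parts of a rule are finite atomsets. A *homomorphism* $h:X\to Y$ is a substitution of variables by terms such that $h(X)\subseteq Y$. If one exists, we write $X\preceq Y$ and say that $X$ *maps to* $Y$. Two atomsets are *equivalent* if each maps to the other.

An atomset is a *core* if all its endomorphisms are automorphisms. This is the usual notion for finite atomsets. For infinite ones it is stronger than that of Carral et al. (2018), who only require endomorphisms to be embeddings. Equivalent cores are isomorphic.

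Two terms are *adjacent* if they occur in the same atom. Connectedness and distance refer to this relation.

### Nonmonotonic Existential Rules

A *rule* has the form
$$B^+,\ \mathbf{not}\,B^-_1,\dots,\mathbf{not}\,B^-_k\ \rightarrow\ H,$$
where $B^+$ and the $B_i^-$ are finite atomsets, every variable of a $B_i^-$ occurs in $B^+$, and $H$ is a finite atomset or $\bot$. The variables shared by $B^+$ and $H$ form the *frontier*. The other variables of $H$ are *existential*. A *knowledge base* (KB) is a finite set $K$ of rules. A set of facts $F$ is identified with the rule $\rightarrow F$, so a pair $(F,\mathcal R)$ is a KB.

A *match* of a rule in $X$ is a homomorphism $\pi:B^+\to X$. It is *blocked* in $X$ if $\pi(B_i^-)\subseteq X$ for some $i$. It is *satisfied* in $X$ if $H\neq\bot$ and $\pi$ extends to a homomorphism from $B^+\cup H$ to $X$. An atomset is a *model* of $K$ if every match in it is blocked or satisfied. A model is *universal* if it maps to all models.

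A rule is *linear* if $B^+$ has at most one atom. It is *frontier-guarded* if its frontier is empty or is contained in one atom of $B^+$, called a *guard*. It has *guarded negation* if, for each $i$, the set of variables of $B_i^-$ is empty or is contained in one atom of $B^+$, again called a guard. A *GN rule* is a frontier-guarded rule with guarded negation. Facts, linear rules and guarded rules (where one positive atom contains all body variables) are GN rules. Constants and heads with several atoms are allowed throughout.

We write $U(K)$ for the result of the skolem chase on $K$ after deleting all negative bodies and all rules with head $\bot$. Skolem terms depend on the rule and on the images of its frontier. They are regarded as variables.

## Known Stable Model Semantics

### Skolemization

For rules without existential variables, $A$ is a *stable model* over facts $F$ if it is a model and is the closure of $F$ under the matches not blocked in $A$ (Gelfond and Lifschitz 1988). Applying this definition to the skolemized KB gives the *skolem-stable sets*. These depend on syntax. As Baget et al. (2014) observe, the rule $p(u,v),\mathbf{not}\,t(v)\rightarrow r(u)$ derives nothing from $\{p(a,y),t(y)\}$, but derives $r(a)$ once the redundant atom $p(a,y')$ is added.

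### Core-stable sets

A *derivation* from $F$ starts with $G_0=F$. At step $i$, an endomorphism $\sigma_i$ simplifies $G_i$ to $G'_i=\sigma_i(G_i)$. A match $\pi_i$ in $G'_i$ is then applied, by adding its head with fresh existential variables, to obtain $G_{i+1}$. In a *core derivation*, each $G'_i$ is a core.

A derivation is *sound* if there are no $j\ge i$ and negative body $B^-$ of the rule applied at step $i$ such that $\sigma_j\cdots\sigma_{i+1}\pi_i(B^-)\subseteq G'_j$. It *produces* the atoms that appear and are never removed. It is *complete* if any further application would make it unsound or leave the result unchanged. A *core-stable set* is an atomset produced by a sound and complete core derivation (Baget et al. 2014). In particular, a model that ends a finite sound core derivation is core-stable.

Core-stable sets are insensitive to redundant facts, but not to redundant rules.

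**Example 1.** Let $F=\{i(a)\}$ and
$$R_1: i(x)\rightarrow p(x,z),t(z)\qquad R_2: i(x)\rightarrow p(x,y)\qquad R_3: p(x,y),\mathbf{not}\,t(y)\rightarrow r(y).$$
Without $R_2$, the only core-stable set is $A=\{i(a),p(a,z),t(z)\}$. Rule $R_2$ follows from $R_1$. Yet applying $R_2,R_3,R_1$ in this order gives a second core-stable set, $A\cup\{p(a,y),r(y)\}$.

### Later work on cores

Krötzsch (2020) and Küchenmeister et al. (2026) give stratification conditions under which a terminating chase yields a distinguished core. Ellmauthaler, Krötzsch, and Mennicke (2022) evaluate queries with negation on the universal core. Hernich (2012) decides whether a guarded KB without negation has a finite universal model. In the infinite case a universal core may fail to exist, and the limit of the core chase is delicate (Carral et al. 2018; Baget, Mugnier, and Rudolph 2023). We know of no earlier decidability result for a core-based semantics of unstratified guarded rules.

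## Undecidability of Core-Stable Reasoning

We use the classical technique of recognizing the invalid computations of a machine. Negation guesses a computation, and the guess is redundant when it is invalid.

**Theorem 1.** *There is a fixed set $\mathcal R$ of linear rules, with predicates of arity at most two and nullary atoms $goal$ and $fail$, for which each of the following questions about ground facts $F$ is undecidable.*

1. *Does some core-stable set of $(F,\mathcal R)$ contain $goal$?*
2. *Does some finite core-stable set contain $goal$?*
3. *Do all core-stable sets contain $fail$?*
4. *Is some skolem-stable set that contains $goal$ a core?*

*Proof:* Let $\Sigma=\{inc_i,dec_i,zero_i\mid i=1,2\}$. A two-counter machine has an initial state $q_0$, a halting state $q_h$, and a partial transition function $\delta$ on states and actions in $\Sigma$. A word $u\in\Sigma^*$ is a *halting run* if it leads from $q_0$ to $q_h$ and, starting from zero counters, never performs $dec_i$ when counter $i$ is zero or $zero_i$ when it is positive. The existence of a halting run is undecidable (Minsky 1967).

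*The rules.* Actions are binary predicates, and $q_0,o_1,o_2,sink$ are constants. Let $All(t)$ consist of $node(t)$ and the atoms $c_e(t)$ for $e\in\Sigma$. Let $Idle_i(t)$ consist of the atoms $e(t,t)$ for the three actions $e$ of the other counter. Put
$$Next_1=\{m_2(o_2)\},\qquad Next_2=\{goal,start(q_0),start(o_1),start(o_2)\}.$$
The rules, for $e\in\Sigma$ and $i=1,2$, are:
$$
\begin{aligned}
R_0:\ & init\rightarrow start(y),node(y)\\
R_e:\ & node(x),\mathbf{not}\,end(x),(\mathbf{not}\,c_{e'}(x))_{e'\ne e}\rightarrow c_e(x),e(x,y),node(y)\\
R_{end}:\ & node(x),(\mathbf{not}\,c_{e'}(x))_{e'\in\Sigma}\rightarrow end(x),m_1(o_1)\\
R_i^{go}:\ & m_i(x),\mathbf{not}\,stop_i(x)\rightarrow go_i(x),m_i(y),inc_i(x,y),dec_i(y,x),\\
&\hspace{4.2cm} zero_i(y,sink),Idle_i(y),All(y)\\
R_i^{stop}:\ & m_i(x),\mathbf{not}\,go_i(x)\rightarrow stop_i(x),inc_i(x,sink),Next_i\\
R_{fail}:\ & init,\mathbf{not}\,goal\rightarrow fail.
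\end{aligned}
$$

*The facts.* The states of the machine are constants. The set $F$ consists of:

- $init$, and $All(t)$ for every state $t$ and for $t\in\{o_1,o_2,sink\}$;
- $end(sink)$, and $e(sink,sink)$ for all $e\in\Sigma$;
- $e(q,\delta(q,e))$ for all states $q$ and actions $e$, with $sink$ replacing undefined values;
- $end(q)$ for all states $q\ne q_h$;
- $zero_i(o_i,o_i)$, $dec_i(o_i,sink)$ and $Idle_i(o_i)$ for $i=1,2$.

*The stages.* Ignore $R_{fail}$ and simplifications for the moment, and repeatedly apply matches that are neither blocked nor satisfied. The atoms $All(t)$ block $R_{end}$ and every $R_e$ on $t$. So $R_0$ comes first and creates a variable $y_0$. From then on, the available matches all concern one term, and applying one of them blocks the others.

The process builds a path $y_0,\dots,y_n$ spelling a word $u$, and adds $end(y_n)$. It then builds a chain of $n_1\ge0$ variables above $o_1$ and a chain of $n_2\ge0$ variables above $o_2$. Finally $R_2^{stop}$ adds $goal$. If a phase goes on forever, $goal$ is never added. Otherwise call the result $A(u,n_1,n_2)$. Every triple $(u,n_1,n_2)$ can be obtained. The result is a model, and its unblocked matches are exactly those that were applied.

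Every stage that does not contain $goal$ has only the identity endomorphism. Indeed, $y_0$ is the only term with $start$, and each $y_j$ has at most one outgoing edge, so the path is fixed. Each $o_i$ is a constant, and each term of its chain has at most one $inc_i$-successor, so the chains are fixed.

*The last stage.* An endomorphism of $A(u,n_1,n_2)$ still fixes the chains. Either it fixes $y_0$ and is the identity, or it sends $y_0$ to some $t\in\{q_0,o_1,o_2\}$.

Every term outside the path carries $All$ and has exactly one $e$-successor for each $e$, also outside the path. Hence an endomorphism sending $y_0$ to $t$ exists iff reading $u$ from $t$ leads to a term with $end$. For $t=q_0$, this says that $u$ does not lead to $q_h$. For $t=o_i$, it says that the walk reaches $sink$, that is, $u$ performs an illegal action on counter $i$ or makes it exceed $n_i$. Therefore:

> $A(u,n_1,n_2)$ is a core iff $u$ is a halting run whose counters stay within $n_1$ and $n_2$.

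The skolem-stable sets containing $goal$ are exactly the $A(u,n_1,n_2)$. This settles question 4.

*Core derivations.* If there is a halting run $u$, choose $n_1,n_2$ large enough. The stages then form a sound core derivation, so $A(u,n_1,n_2)$ is a finite core-stable set. It contains $goal$ and does not contain $fail$.

Conversely, consider a sound core derivation in which $goal$ appears. It never applies $R_{fail}$ or a blocked match. If it applies a satisfied match to a core $G$, the result is equivalent to $G$, and the next simplification restricts to an isomorphism from $G$ onto the new core. Such steps only rename terms. Up to renaming, the derivation therefore follows the stages above until it reaches some $A(u,n_1,n_2)$.

If this atomset is not a core, its simplification sends $y_0$ to a term carrying $All$. This blocks the application made on $y_0$, contradicting soundness. So $u$ is a halting run, which settles questions 1 and 2. Finally, if there is no halting run, then $goal$ appears in no sound core derivation, so every complete one contains $fail$. This settles question 3. $\square$

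Question 4 shows that the difficulty does not come only from the order of rule applications. It is already undecidable whether some guess can be irredundant.

## Extending the Reduct

### Models of the reduct

The reduct evaluates negative bodies in a candidate model $A$. To evaluate them on terms that do not belong to $A$, we record which term of $A$ each one stands for. A KB $K$ is fixed in this section.

**Definition 1 (Reduct model).** A *reduct model over $A$* is a pair $(M,g)$, where $g:M\to A$ is a homomorphism, such that every match $\pi$ in $M$ for which $g\pi$ is not blocked in $A$ is satisfied in $M$.

Thus $A$ is a model iff $(A,\mathrm{id})$ is a reduct model over $A$. We omit $g$ when it is clear.

**Definition 2 (Prestable model, stable core, stable entailment).** Let $A$ be a model of $K$.

- $A$ is *prestable* if, for every reduct model $M$ over $A$, some model of $K$ maps to $M$.
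- $A$ is a *stable core* if it is a core and maps to every reduct model over $A$.

We write $K\models_s Q$ if the query $Q$ maps to every prestable model of $K$.

Informally, the defaults allowed by a prestable model suffice to derive some model, and those allowed by a stable core suffice to derive that core. Every stable core is prestable. Prestable models play the role that arbitrary models play for positive rules, and stable cores play the role of the universal core.

**Lemma 1.** *If $(M,g)$ is a reduct model over $A'$ and $f:A'\to A$ is a homomorphism, then $(M,fg)$ is a reduct model over $A$. Hence every model that maps to a prestable model is prestable.*

*Proof:* If $g\pi$ is blocked in $A'$, then $fg\pi$ is blocked in $A$. $\square$

A *section* of $(M,g)$ is a homomorphism $s:A\to M$ with $gs=\mathrm{id}$.

**Lemma 2.** *Let $A$ be a model.*

1. *$A$ is a stable core iff every reduct model over $A$ has a section.*
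2. *If $A$ maps to every reduct model over $A$, then every core equivalent to $A$ is a stable core.*

*Proof:* (1) Let $A$ be a stable core and $(M,g)$ a reduct model. Take $h:A\to M$. Then $gh$ is an automorphism, and $h(gh)^{-1}$ is a section.

Conversely, suppose that sections exist. Then $A$ maps to every reduct model. For each endomorphism $e$, the pair $(A,e)$ is a reduct model by Lemma 1, so $e$ has a right inverse. A monoid in which every element has a right inverse is a group, so $A$ is a core.

(2) Let $D$ be such a core. Choose $i:D\to A$ and $r:A\to D$. Since $ri$ is an automorphism, we may assume $ri=\mathrm{id}$. If a match $\pi$ is unblocked in $D$, then $i\pi$ is unblocked in $A$, hence satisfied in $A$. Applying $r$ shows that $\pi$ is satisfied in $D$. So $D$ is a model. A reduct model $M$ over $D$ is one over $A$ by Lemma 1, so $D\preceq A\preceq M$. $\square$

**Lemma 3.** *For every reduct model $(M,g)$ over $A$, there are $N\subseteq U(K)$ and $h:N\to M$ such that $(N,gh)$ is a reduct model over $A$.*

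*Proof:* Start with $N=\emptyset$. Treat, in a fair order, every match $\pi$ in the current $N$ such that $gh\pi$ is unblocked in $A$. The match $h\pi$ is satisfied in $M$. If the rule has already been applied with the same frontier images, do nothing. Otherwise add its skolemized head. The terms created for the existential variables are new, so an extension of $h\pi$ to the head defines $h$ on them. The union of all stages has the required property. $\square$

**Example 2.** In Example 1, with or without $R_2$, the atomset $A$ is a model and a core. It maps to every reduct model because of $F$ and $R_1$, so it is a stable core. If $A'$ is any stable core, then $A\preceq A'$. Thus $A$ is a reduct model over $A'$, and $A'\preceq A$. Hence $A$ is the only stable core up to isomorphism.

### Independence of syntax

A *two-world model* of $K$ is a triple $(M,g,A)$, where $A$ is a model and $(M,g)$ is a reduct model over $A$.

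**Theorem 2.** *KBs with the same two-world models have the same prestable models and stable cores. This holds in particular if the KBs are equivalent in first-order intuitionistic logic, reading* **not** *as negation. It also holds if one is obtained from the other by replacing a set of negation-free rules, possibly including the facts, by a classically equivalent set of negation-free rules.*

*Proof:* The two-world models determine the models, through the triples $(A,\mathrm{id},A)$, and they determine the reduct models over each model. Definition 2 uses nothing else.

View a homomorphism $g:M\to A$ as a Kripke structure with two worlds and transition map $g$. The domain of each world consists of its terms and all constants. The lower world forces $\neg B^-$ under $\pi$ iff $g\pi(B^-)\not\subseteq A$. Hence it forces all rules of $K$ iff $(M,g,A)$ is a two-world model. Intuitionistic logic is sound for Kripke structures with arbitrary transition maps, which gives the second claim. A negation-free rule is forced iff it holds classically in both $M$ and $A$, which gives the third. $\square$

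The use of two worlds comes from equilibrium logic (Pearce 2006). The difference here is that $g$ may identify terms.

### When stable cores suffice

Call $K$ *anchored* if it consists of ground facts and of constant-free frontier-guarded rules that satisfy the following condition: a rule with existential variables has exactly one frontier variable, and all its existential variables are connected to that variable in the head. The usual translations of DL-Lite$_R$ and of $\mathcal{ELHI}$ in normal form are anchored, and remain so when constant-free negative bodies are added.

**Theorem 3.** *Suppose that $U(K)$ is finite or that $K$ is anchored. Then some stable core maps to each prestable model. Consequently, $K\models_s Q$ iff $Q$ maps to every stable core.*

*Proof:* In the anchored case, every term of $U(K)$ occurs in finitely many atoms. Indeed, rules without existential variables create no new adjacency, and each other rule is applied at most once per frontier term.

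Let $A$ be prestable. Lemma 3, applied to $(A,\mathrm{id})$, gives a reduct model $M\subseteq U(K)$ over $A$. Some model $S_0$ maps to $M$.

Let $T(X)$ be the set of finite atomsets that map to $X$. We claim that there is a model $S$ with $T(S)\subseteq T(S_0)$ such that $T(S)$ is inclusion-minimal among models. Given a chain of sets $T(S_j)$, take $K$ read classically, the inequalities between distinct constants, and the negations of all queries outside $\bigcap_jT(S_j)$. Every finite part of this theory holds in some $S_j$. By compactness it has a countable model, so the chain has a lower bound. Zorn's lemma proves the claim.

In the anchored case, keep only the atoms of $S$ whose terms are all connected to constants. They still form a model, since blocking is unchanged on these terms and witnesses are connected to the frontier. By minimality, $T(S)$ is unchanged.

In both cases, $S$ is now an increasing union of finite atomsets $S^n$, each with finitely many homomorphisms to $U(K)$. In the anchored case it suffices to choose each $S^n$ with all its terms connected to constants. König's lemma gives
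$$N\subseteq U(K)\ \text{ and }\ T(S)\subseteq T(N)\quad\Longrightarrow\quad S\preceq N.\tag{$*$}$$
In particular $S\preceq M\preceq A$, so $S$ is prestable.

Let $M'$ be any reduct model over $S$. Lemma 3 gives a reduct model $N\subseteq U(K)$ over $S$ with $N\preceq M'$. Some model $S'$ satisfies $S'\preceq N\preceq S$. By minimality, $T(S)=T(S')\subseteq T(N)$, so $S\preceq N\preceq M'$. Thus $S$ maps to all its reduct models. Taking $M'=S$ shows that $S$ is equivalent to some $N\subseteq U(K)$. By Lemma 2, it remains to find a core equivalent to $S$.

We use a compactness argument of the kind studied by Bauslaugh (1996). Consider a chain of subsets of $N$ to each of which $S$ maps. For each $n$, the homomorphisms from $S^n$ to these subsets form nested, nonempty finite sets. Hence $S^n$ maps to the intersection of the chain, and so does $S$ by $(*)$. There is therefore an inclusion-minimal $D\subseteq N$ with $S\preceq D$. It is an image of $S$ and is equivalent to $S$.

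Let $e$ be an endomorphism of $D$. Minimality gives $e(D)=D$. Every term has a finite orbit under $e$: either $D$ is finite, or the orbit stays within a bounded distance of a constant. So $e^{n!}$ converges pointwise to an idempotent endomorphism $f$. Since $f(D)=D$, we have $f=\mathrm{id}$. Thus $e$ is injective, and is an automorphism. $\square$

The first hypothesis holds whenever the positive part of the rules satisfies one of the acyclicity conditions that ensure termination of the skolem chase.

### Agreement with the standard semantics

**Theorem 4.**

1. *If $K$ has no negative bodies, then $\models_s$ is classical entailment, and the stable cores are the universal models that are cores.*
2. *Let $K=K_1\cup K_2$, where $K_2$ has no existential variables and no head predicate of $K_2$ occurs in $K_1$. Then the stable cores of $K$ are the stable models of $K_2$ over the stable cores of $K_1$, whose variables are treated as constants.*
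3. *If $K$ has ground facts and no existential variables, then its stable cores are its stable models, and $\models_s$ is entailment in all stable models.*

*Proof:* (1) The reduct models over $A$ are the models equipped with a homomorphism to $A$. So every model is prestable. If $K$ has a model, then $U(K)$ is a universal model and is a reduct model over every model. Hence a model maps to all its reduct models iff it is universal.

(2) Let $A$ be a model of $K$. For an atomset $X$, let $X_1$ be obtained by deleting the atoms whose predicate occurs in a head of $K_2$. Given a reduct model $(N,g)$ of $K_1$ over $A_1$, let $\mathrm{cl}(N)$ be the closure of $N$ under the matches $\pi$ of $K_2$ with $g\pi$ unblocked in $A$. Since $A$ is a model, $(\mathrm{cl}(N),g)$ is a reduct model of $K$ over $A$. Moreover $\mathrm{cl}(N)_1=N$.

If $A$ is a stable core, a section of $\mathrm{cl}(N)$ restricts to a section of $N$. So $A_1$ is a stable core of $K_1$. Taking $(N,g)=(A_1,\mathrm{id})$ gives $A=\mathrm{cl}(A_1)$, which says that $A$ is a stable model over $A_1$.

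Conversely, suppose that $A_1$ is a stable core and $A=\mathrm{cl}(A_1)$. Let $(M,g)$ be a reduct model over $A$, and take a section $s:A_1\to M_1$. For each match $\pi$ used in the closure, $gs\pi=\pi$ is unblocked. Induction on the closure gives $s(A)\subseteq M$.

(3) Apply (2) with $K_1=\emptyset$, whose only stable core is empty, and then Theorem 3. $\square$

By (1) and (2), a query with safe negation posed to a positive KB is evaluated on its universal core, when there is one. This is the semantics of Ellmauthaler, Krötzsch, and Mennicke (2022).

## Deciding Stable Entailment

In this section $K$ consists of GN rules. Fix a finite set of predicates, of arity at most $r\ge1$, and a finite nonempty set $C$ of constants. Both include the symbols of $K$ and of the query. All atomsets below use only these symbols.

The *incidence structure* $\widehat X$ of an atomset $X$ has as elements the atoms of $X$, the variables of $X$, and the constants in $C$. Unary relations identify each constant and the predicate of each atom. For $j\le r$, a binary relation links an atom to its $j$-th argument. Monadic second-order (MSO) formulas are evaluated on $\widehat X$, so they may quantify over sets of atoms as well as sets of terms. A homomorphism acts on all elements of $\widehat X$.

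As in the work of Gottlob et al. (2021), we reduce reasoning to satisfiability over tree-like structures. The obstacle is that Definition 2 quantifies over other atomsets and over homomorphisms, which MSO cannot do directly. We rely on two published results.

**Fact 1** (Rabin 1969; Courcelle 1989; 1990). *Given $k$ and an MSO sentence, it is decidable whether the sentence has a countable model of treewidth at most $k$, and whether it has a finite such model.*

The *iteration* $\mathfrak B^*$ of a relational structure $\mathfrak B$ has as elements the finite words over the universe of $\mathfrak B$. It has the child relation $\{(w,wb)\}$ and the unary *clone* relation $\{wbb\}$. For each relation $P$ of $\mathfrak B$, it also has the relation $\{(wb_1,\dots,wb_n)\mid(b_1,\dots,b_n)\in P\}$.

**Fact 2** (Muchnik's theorem; Walukiewicz 2002). *From an MSO sentence $\varphi$ one can compute an MSO sentence $\varphi'$ such that, for every $\mathfrak B$, we have $\mathfrak B^*\models\varphi$ iff $\mathfrak B\models\varphi'$.*

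### Tree-shaped atomsets

**Definition 3 ($m$-tree).** An atomset is an *$m$-tree* if it is the set of labels of a rooted tree such that:

- each node has at most $m$ children, and each node except the root is labeled by an atom;
- each variable $x$ has a *birth node* $\nu$ such that every node whose label contains $x$ is a child of $\nu$ or of a node whose label contains $x$.

The incidence structure of an $m$-tree has treewidth at most $k=|C|+(m+1)r$. To see this, give each node a bag containing $C$, the terms of its label, and the terms of its children's labels. Then attach, for each atom, one leaf bag containing that atom and its terms.

From now on let
$$m=1+\sum_{R\in K}\Big(|H|+\sum_i|B_i^-|\Big)\,r^{|\mathit{vars}(B^+)|},$$
with $|\bot|=0$. The next lemma adapts the usual unraveling for guarded negation (Bárány, ten Cate, and Segoufin 2015).

**Lemma 4.**

1. *The atomset $N$ in Lemma 3 can be chosen to be an $m$-tree.*
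2. *For every model $X$, some model that is an $m$-tree maps to $X$.*

*Proof:* (1) When the construction applies a match $\pi$, attach the head atoms as children of one node labeled by the image of the guard. Use the root if the frontier is empty. The new variables are born at that node. Each rule is applied once per assignment of its frontier, and that assignment takes its values in the label of the node. So no node receives more than $m$ children.

(2) Build $S$ and $h:S\to X$ from the empty atomset, treating all matches $\pi$ in $S$ fairly. If $h\pi$ is unblocked in $X$, it is satisfied, and we proceed as in (1). Otherwise choose $i$ with $h\pi(B_i^-)\subseteq X$. Attach the atoms of $\pi(B_i^-)$ below one node labeled by the image of the guard of $B_i^-$, or below the root if $B_i^-$ has no variables. Do this at most once per assignment of the variables of $B_i^-$. The map $h$ remains a homomorphism, and no node receives more than $m$ children. In the limit, every match is blocked or satisfied. $\square$

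Both constructions use only the symbols of $K$, even if the atomset they start from uses others.

### Quantifying over homomorphisms

**Lemma 5.** *From an MSO formula $\psi(Z_1,\dots,Z_n)$ one can compute an MSO formula $\psi^\forall(Z_1,\dots,Z_n)$ such that, for every atomset $X$ and all subsets $Z_i$ of $\widehat X$, the following are equivalent:*

- *$\widehat X\models\psi^\forall(Z_1,\dots,Z_n)$;*
- *$\widehat M\models\psi(g^{-1}Z_1,\dots,g^{-1}Z_n)$ for every $m$-tree $M$ and every homomorphism $g:M\to X$.*

*Proof:* Let $\mathfrak B$ consist of $m$ disjoint copies of $(\widehat X,Z_1,\dots,Z_n)$. Add unary relations naming the copies and a binary relation linking copies of the same element. MSO sentences about $\mathfrak B$ translate effectively into MSO formulas about $(\widehat X,Z_1,\dots,Z_n)$, by representing each set as $m$ sets.

A *code* consists of a set $W$ of words and a naming of positions. The set $W$ is nonempty and prefix-closed. Its letters are copies $(\beta,i)$ of atoms $\beta\in X$, and each word has at most one child in $W$ for each $i\le m$. For every word $w(\beta,i)\in W$, each argument position of $\beta$ receives a name from the finite set
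$$C\ \cup\ \{old_1,\dots,old_r\}\ \cup\ \{new_1,\dots,new_{mr}\}.$$
The names must satisfy three conditions.

- A position named $c\in C$ holds $c$ in $\beta$.
- If a position is named $old_j$, then $w$ is nonempty, and the position holds the $j$-th argument of the atom in the last letter of $w$.
- Among the children of one word, positions with the same name $new_l$ hold the same term of $X$.

A code is described by finitely many subsets of $\mathfrak B^*$. Being a code is MSO-definable there, because the children of $w$ form a copy of $\mathfrak B$ in which the clone relation marks the last letter of $w$.

A code determines a pair $(M,g)$. Identify each position named $c$ with the constant $c$. Identify each position named $old_j$ with position $j$ of the parent. Identify the positions with the same name $new_l$ among the children of one word. Following the $old$ names upward leads from each position to exactly one constant, or to exactly one $new$ name in one group of siblings. Classes of the second kind are the variables of $M$, and each is born at the parent of those siblings.

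Each nonempty word of $W$ gives an atom of $M$, with the predicate of its last letter and the classes of its positions as arguments. All positions in a class hold the same term of $X$, which defines $g$. Thus $M$ is an $m$-tree and $g$ is a homomorphism.

Conversely, every such pair has a code, up to renaming variables. Number the children of each node, and give the $i$-th child, labeled $\alpha$, the letter $(g(\alpha),i)$. Name constants by themselves, variables of the parent's label by $old$ names, and the at most $mr$ variables born at the parent by distinct $new$ names.

The structure $(\widehat M,g^{-1}Z_1,\dots,g^{-1}Z_n)$ is MSO-interpretable in $\mathfrak B^*$, with the code as parameter. Its elements are represented by words paired with one of finitely many tags, indicating an atom, a position or a constant. Equality of terms is the equivalence relation generated by the definable identifications above, so it is MSO-definable. Two words represent the same atom iff their predicates and arguments agree. Membership in $g^{-1}Z_i$ can be read in the copy of $\mathfrak B$ containing the word, or in any copy for a constant.

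Hence "every code determines a structure satisfying $\psi$" is an MSO sentence about $\mathfrak B^*$. Fact 2, followed by the translation from $\mathfrak B$, gives $\psi^\forall$. $\square$

### Replacing sections by minimality

Lemma 5 does not let us say that $g$ has a section, since $\psi$ cannot test whether two arbitrary terms have the same image. The next lemma removes this need. In it, a subset $N\subseteq M$ carries the restriction of $g$, and a reduct model is *minimal* if no proper subset of it is a reduct model.

**Lemma 6.** *A model $A$ is a stable core iff the following conditions hold.*

1. *$(A,\mathrm{id})$ is a minimal reduct model over $A$.*
2. *Every reduct model $(M,g)$ over $A$ that is an $m$-tree contains a minimal reduct model.*
3. *For every $t\in\mathit{vars}(A)\cup C$, every such $(M,g)$, and every minimal reduct model $N\subseteq M$, at most one element of $\mathit{vars}(N)\cup C$ is sent to $t$ by $g$.*

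*Proof:* Suppose that $A$ is a stable core. An inclusion has a section only if it is an equality, which gives (1).

Let $s$ be a section of $(M,g)$. Then $g$ restricts to an isomorphism from $s(A)$ to $A$. Hence $s(A)$ is a reduct model, and it is minimal by (1). This gives (2).

If $N$ is a minimal reduct model, take a section $s:A\to N$. As $s(A)\subseteq N$ is a reduct model, $N=s(A)$. Since $gs=\mathrm{id}$, this gives (3).

Conversely, assume the three conditions, and let $(M',g')$ be a reduct model over $A$. Lemma 4 gives an $m$-tree $M$ and $h:M\to M'$ such that $(M,g)$ is a reduct model, where $g=g'h$. By (2), it contains a minimal reduct model $N$.

By (3), $g$ is injective on $\mathit{vars}(N)\cup C$. It therefore sends variables of $N$ to variables, and is an isomorphism from $N$ onto $g(N)$. So $g(N)$, with its inclusion in $A$, is a reduct model. By (1), $g(N)=A$. Thus $h\circ(g|_N)^{-1}$ is a section of $(M',g')$, and Lemma 2 applies. $\square$

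The order of quantifiers in (3) matters. The term $t$ is chosen before $M$, so it can be passed to Lemma 5 as a parameter.

### Definability and decidability

**Theorem 5.** *Given a KB of GN rules, one can compute MSO sentences that define its prestable models and its stable cores among the atomsets over the fixed finite signature.*

*Proof:* We first express blocking. Let $B^-$ be a negative body with guard $\gamma$. Put
$$Z_{B^-}=\{\rho(\gamma)\in A\mid \rho(B^-)\subseteq A\},$$
where $\rho$ ranges over substitutions of the variables of $\gamma$. For $g:M\to A$ and a match $\pi$ in $M$, we have
$$g\pi(B^-)\subseteq A\quad\text{iff}\quad\pi(\gamma)\in g^{-1}Z_{B^-}.$$
If $B^-$ has no variables, let $Z_{B^-}$ be $C$ when $B^-\subseteq A$, and empty otherwise. The test then becomes $g^{-1}Z_{B^-}\neq\emptyset$.

These sets, one for each negative body of each rule, are first-order definable in $\widehat A$. With their preimages as parameters, there is an MSO formula $\mathrm{Red}(N)$ over $\widehat M$ saying that $N\subseteq M$ is a reduct model over $A$. Minimality of $N$ is then MSO-definable as well.

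Let $\mathrm{Mod}$ be the first-order sentence defining the models of $K$, and put $\mathrm{Above}=\neg\big((\neg\mathrm{Mod})^\forall\big)$. By Lemmas 4(2) and 5, $\widehat X\models\mathrm{Above}$ iff some model of $K$ maps to $X$.

By Lemma 4(1), a model is prestable iff all its reduct models that are $m$-trees satisfy $\mathrm{Above}$. This is expressed by applying Lemma 5 to the formula "if the set of all atoms satisfies $\mathrm{Red}$, then $\mathrm{Above}$", and substituting the definitions of the sets $Z_{B^-}$.

For stable cores we use Lemma 6. Condition (1) is directly MSO-definable. Condition (2) is an application of Lemma 5. For condition (3), apply Lemma 5 with one more parameter $Z=\{t\}$, and then quantify universally over $t$. $\square$

**Theorem 6 (Decidability).** *The following problems are decidable, given a KB $K$ of frontier-guarded rules with guarded negation.*

1. *Does $K$ have a prestable model? Given a query $Q$, does $K\models_sQ$ hold?*
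2. *Given an MSO sentence $\varphi$, does some stable core of $K$ satisfy $\varphi$? Does every stable core satisfy $\varphi$? The same questions are decidable for finite stable cores.*

*Proof:* (1) Suppose that $Q$ does not map to a prestable model $A$. By Lemma 4, some model $S$ that is an $m$-tree maps to $A$. By Lemma 1, $S$ is prestable, and $Q$ does not map to it. Hence $K\not\models_sQ$ iff some prestable model whose incidence structure has treewidth at most $k$ fails to satisfy $Q$.

Being an incidence structure is first-order definable. Theorem 5 and Fact 1 therefore decide this condition. For the existence of a prestable model, omit the condition on $Q$.

(2) By Lemma 4, every stable core has a reduct model that is an $m$-tree. A section embeds the stable core into it. So all stable cores use only the symbols of $K$ and have incidence structures of treewidth at most $k$. Apply Theorem 5 and Fact 1 with $\varphi$ or $\neg\varphi$. $\square$

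Theorem 6 also has a consequence that does not depend on adopting the new semantics.

**Corollary 1.** *It is decidable whether a frontier-guarded KB without negation has a universal model that is a core. If it does, the MSO theory of this core is decidable, uniformly in the KB. Such a core exists for every satisfiable anchored KB without negation.*

*Proof:* By Theorem 4(1), universal cores are the stable cores, and there is at most one up to isomorphism. Apply Theorem 6. In the anchored case every model is prestable, so Theorem 3 gives existence. $\square$

In particular, conjunctive queries with negation and inequalities are decidable over the core of a satisfiable DL-Lite$_R$ or normalized $\mathcal{ELHI}$ knowledge base, even when that core is infinite. Over all classical models, entailment of conjunctive queries with safe negation is undecidable already for DL-Lite$_{core}$ (Marcinkowski and Ostropolski-Nalewaja 2026).

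## Further Characterizations

The results of this section hold for arbitrary rules.

### First-order stable models

With all predicates intensional, the definition of Ferraris, Lee, and Lifschitz (2011) says, for our rules, that $A$ is stable iff $(A,\mathrm{id})$ is a minimal reduct model over $A$. Lemma 2 therefore gives the following.

**Proposition 1.** *Every stable core is a first-order stable model.*

This explains why the reduction of Theorem 1 does not apply to stable cores. The subset $F\cup\{start(q_0)\}$ of $A(u,n_1,n_2)$ is a reduct model. The guessed path is thus dispensable whether or not it maps to the rest of the atomset.

### Core-stable sets

Call a model *unambiguous* if each of its unblocked matches, including the empty match of the facts, has exactly one extension to the head. This is close to the absence of alternative matches studied by Krötzsch (2020).

**Proposition 2.** *A finite unambiguous model $A$ of $(F,\mathcal R)$ is a stable core iff some finite sound core derivation from $F$ ends with a copy of $A$.*

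*Proof:* Call a derivation *guided* if each applied match has an unblocked image under some homomorphism from the current atomset to $A$.

By induction, every atomset of a guided derivation has exactly one homomorphism to $A$. For $F$ and for rule applications this follows from unambiguity. For a simplification $\sigma$ of $G$, a homomorphism on $\sigma(G)$ exists by restriction, and is determined by its composition with $\sigma$. These unique homomorphisms commute with the simplifications, so a guided derivation is sound. Conversely, a sound derivation ending with $A$ is guided, using at each step the composition of the later simplifications.

Suppose that a sound core derivation ends with $A$, and let $(M,g)$ be a reduct model over $A$. We show that each atomset of the derivation maps to $M$. This holds for $F$, and is preserved by simplification. If $h$ maps the current atomset to $M$, then $gh$ is its unique homomorphism to $A$. So $gh\pi$ is unblocked for the next match $\pi$, and $h$ extends to the head. Hence $A\preceq M$, and the core $A$ is a stable core.

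Now let $A$ be a stable core. The construction of Lemma 3 for $(A,\mathrm{id})$, started with the facts, is a guided derivation $N_0\subseteq N_1\subseteq\cdots$ without simplifications. As $A$ is finite and maps to its union, it maps to some $N_n$.

Replay these $n$ steps in a core derivation, maintaining homomorphisms $e_i:N_i\to G'_i$ and applying $e_i\pi_i$ in place of $\pi_i$. This derivation is guided, because the homomorphism $G'_i\to A$ composed with $e_i$ is the unique homomorphism $N_i\to A$. It is therefore sound, and $G'_n$ is a core equivalent to $A$. $\square$

In particular, an unambiguous model produced by a finite sound core derivation is a first-order stable model. This connects core-stable sets to an existing first-order semantics, as asked by Baget et al. (2014). Some restriction is necessary: the second core-stable set of Example 1 is not a first-order stable model, since the first is a smaller reduct model over it.

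### Postulates

**Theorem 7.** *The relation "$A$ is a finite stable core of $K$" is the least relation "$K$ accepts $A$", between KBs and finite atomsets, with the following properties.*

1. *If $A$ is a finite core, then $\{\rightarrow A\}$ accepts $A$.*
2. *If $K$ accepts $A$ and $A$ is a model of $K'$, then $K\cup K'$ accepts $A$.*
3. *If $K\cup\Gamma$ accepts $A$, where $\Gamma$ consists of negation-free constraints $Q\rightarrow\bot$, then $K$ accepts $A$.*
4. *KBs with the same two-world models accept the same atomsets.*

*Proof:* Stable cores satisfy (1) by definition and (4) by Theorem 2. They satisfy (2) because adding rules can only remove reduct models. They satisfy (3) because an atomset that maps to $A$ satisfies every negation-free constraint that $A$ satisfies.

Now let $A$ be a finite stable core of $K$. Let $\Gamma_\infty$ contain $Q\rightarrow\bot$ for every finite $Q\not\preceq A$. Consider a two-world model $(M,g,X)$ of $K\cup\Gamma_\infty$. Every finite subset of $X$ maps to $A$. Since $A$ is finite, $X\preceq A$. By Lemma 1, $M$ is a reduct model over $A$, so $A\preceq M$.

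Two-world models are described by a two-sorted first-order theory, with a function symbol for $g$ and inequalities between distinct constants. By compactness, some finite $\Gamma\subseteq\Gamma_\infty$ already forces $A\preceq M$. Hence $K\cup\Gamma$ and $K\cup\Gamma\cup\{\rightarrow A\}$ have the same two-world models.

In any relation with the four properties, the latter KB accepts $A$ by (1) and (2). So $K\cup\Gamma$ accepts $A$ by (4), and $K$ accepts $A$ by (3). $\square$

The proof parallels Pearce's description of stable models as completions of a program by negated atoms, with conjunctive queries in place of atoms.

### Limits

**Example 3.** Let $F=\{p(x,y)\}$, with the rule $p(x,y)\rightarrow p(y,z)$. Then $U(K)$ is a one-way infinite path. A stable core would embed into it as a model, and would itself be such a path. But this path is not a core, because it can be shifted. So $K$ has no stable core, although all its models are prestable. This is why $\models_s$ is defined on prestable models, and why Theorem 3 needs a hypothesis.

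**Example 4.** Let $F=\{p(y),t(b)\}$, with the rule $p(x),\mathbf{not}\,t(x)\rightarrow p(b)$. Every model contains $p(u)$ and $t(u)$ for some term $u$. Sending $y$ to $u$ makes $F$ a reduct model, and no model maps to $F$. Hence this stratified KB has no prestable model, although it has a skolem-stable set. The conclusion of its default makes redundant the very individual to which the default was applied.

## Conclusion

Reasoning with core-stable sets is undecidable even for a fixed set of linear rules. Evaluating the reduct along homomorphisms gives a different semantics, which is invariant under intuitionistic equivalence and extends both classical entailment and the usual stable models. It is decidable for frontier-guarded rules with guarded negation. The same argument decides the MSO theory of the universal core of a frontier-guarded KB without negation, whenever that core exists.

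Our procedure goes through general MSO translations, and we have not determined the complexity of the problems in Theorem 6. In view of Example 4, it also remains to find broad syntactic conditions that guarantee a prestable model.
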